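\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\hat{x}}
\newcommand{\hp}{\hat{p}}
\newcommand{\NP}{N_{\mathrm{PR}}}
\newcommand{\NS}{N_{\mathrm{SR}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Gap}{Gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{From Substitutes to Complements in Blockchain Mining Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

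\begin{document}
\maketitle

\begin{abstract}
Cheung, Leonardos, Piliouras and Sridhar model mining on several blockchains as a Fisher market in which unspent money keeps its value. They prove that \emph{proportional response} (PR) approaches the set of equilibria for quasi-CES utilities with exponents in $(0,1]$. Their argument does not reach complements.

We introduce \emph{square-root response} (SR), a spending rule that has no step size to tune and respects the budget in every round. Consider any population that mixes PR miners of the above kind with SR miners whose valuations are concave, Lipschitz and obey the law of demand (in its paramonotone form). We prove that spending converges to a single equilibrium, provided that every chain is mined in some equilibrium. Under this proviso we obtain convergent dynamics for all concave homogeneous valuations. An SR miner with a non-Lipschitz homogeneous valuation first replaces it by an envelope, for which she needs a bound on the total capacity. The proviso is automatic in quasi-CES economies with exponents in $(-\infty,1]$.

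We also give a rate. If all valuations are homogeneous and all miners run SR after a uniform opening round, then weighted time averages over $T$ rounds have Eisenberg--Gale duality gap at most $6\sqrt m\,\cK/T$, where $m$ is the number of chains and $\cK$ is the total capacity. This bound depends neither on the valuations nor on the number of miners.
\end{abstract}

\section{Introduction}\label{sec:intro}

A permissionless blockchain divides its rewards in proportion to the resources that miners commit to it. When several chains coexist, each miner repeatedly decides how much capital to deploy and where. Nobody posts prices: the price of a share of a chain is whatever the miners jointly spend on it. If such an economy is to settle, it must do so through the miners' own spending rules.

Cheung, Leonardos, Piliouras and Sridhar \cite{CLPS21} showed that this can happen. Their main result, \cite[Theorem 9]{CLPS21}, is that a proportional response (PR) rule approaches the set of market equilibria when every miner has a quasi-CES utility with exponent $\rho_i\in(0,1]$. In that range the revenues of different chains are substitutes. A miner who cares mostly about her worst-performing chain has a negative exponent, and a miner who can move hardware within families of chains but not between them has a nested valuation. Neither is covered. The proof in \cite{CLPS21} is a mirror descent argument, and its authors point out that their objective is neither convex nor concave for negative exponents.

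\paragraph{Model and contribution}
We keep the market of \cite{CLPS21} and allow general concave, nondecreasing valuations. We propose a second rule, \emph{square-root response} (SR). An SR miner keeps one number per chain, the slope of a conjectured supply curve. She spends at the point where her demand meets these curves, and then corrects each slope using the price and the share that she observes. Our results are as follows.

\begin{itemize}[leftmargin=0.6cm]
\item \emph{Convergence} (Theorem~\ref{thm:main}). Suppose that every chain is mined in some equilibrium. Let each miner either run PR with an exponent in $(0,1]$, or run SR with a Lipschitz valuation that obeys the law of demand (Definition~\ref{def:ld}). Then from every positive start the spending converges to a single equilibrium. When everybody runs PR, this is the theorem of \cite{CLPS21}, with convergence to a point in place of convergence to a set.

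\item \emph{Complements and homogeneous valuations} (Corollary~\ref{cor:ces}). Every homogeneous valuation obeys the law of demand. Given a bound on the total capacity, it can also be made Lipschitz without changing the equilibria. So, under the same proviso, the theorem covers arbitrary mixtures of CES, Leontief, nested and nonsmooth homogeneous valuations. For quasi-CES economies with exponents in $(-\infty,1]$ the proviso always holds, and miners with negative exponents have a closed-form update.

\item \emph{A uniform rate} (Theorem~\ref{thm:rate}). If all miners have homogeneous valuations and run SR after a uniform opening round, then weighted time averages have duality gap at most $6\sqrt m\,\cK/T$. Neither the proviso nor Lipschitz continuity is needed here. Each such miner also has an individual guarantee that holds whatever the others do.
\end{itemize}

\paragraph{Other Related Works}
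Proportional response was analyzed by Wu and Zhang \cite{WZ07} and by Zhang \cite{Zha11}, and was identified with mirror descent by Birnbaum, Devanur and Xiao \cite{BDX11}. Quasi-linear markets are treated in \cite{GK20,CLP21}. For buyers who do not value money, Cheung, Cole and Tao \cite{CCT18} handle the whole CES range with a damped rule. Their rate is linear when linear and Leontief buyers are excluded, and $O(1/T)$ on average otherwise. The same authors later covered strictly concave gross substitutes utilities \cite{CCT25}, and Tao and Zheng \cite{TZ25} covered the dual class of total complements. These classes are incomparable with ours. None of them contains all homogeneous utilities, and in all three papers the entire budget is spent.

The closest result for all concave homogeneous utilities is the ADMM method of Jalota, Pavone, Qi and Ye \cite{JPQY21}, which has an $O(1/T)$ guarantee. There the prices are separate variables, updated with a step size, and the intermediate demands need not clear the market. T\^atonnement also needs a price setter, and it requires further restrictions on homothetic markets \cite{GZG23}. To our knowledge, no spending rule for the proportional mechanism was known to converge for general homogeneous valuations, or for quasi-CES utilities with negative exponents.

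Several ideas come from elsewhere. Adding up one inequality per agent so that the interaction terms cancel is the passivity method, used for games in \cite{FS13,CP21}. A related buyer-by-buyer decomposition for PR appears in \cite{CCT25}. The quadratic term in SR plays the role of the proximal term in ADMM, and the slope update has the algebra of a constant-product market maker \cite{Ang19}. The main obstacle to convergence of the iterates is a cluster point at which an unused option is profitable. Orabona \cite{Ora26} overcame this obstacle for optimistic multiplicative weights in smooth saddle-point problems. His result prompted our boundary argument, which has to deal with set-valued demands and two different rules.

\paragraph{Outline}
Section~\ref{sec:model} describes the economy and the law of demand. Section~\ref{sec:dynamics} defines the two rules, states the results and compares the rules. Section~\ref{sec:conclusions} concludes. The proofs are in Appendices~\ref{app:model} and~\ref{app:dynamics}.

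\section{Allocation of Mining Resources: Market Model}\label{sec:model}

Products, quotients, roots and logarithms of vectors are taken coordinatewise, and so are inequalities. In particular, $p>0$ means that all coordinates of $p$ are positive. We write $\one$ for the all-ones vector, and we drop the index $i$ when discussing a single miner.

\subsection{Model and Market Equilibria}

There are miners $N=\{1,\dots,n\}$ and chains $M=\{1,\dots,m\}$. Miner $i$ has a capacity $K_i>0$, and $\cK=\sum_iK_i$. In each round she chooses a spending vector $b_i\in\R^m_{\ge0}$ with $B_i:=\sum_kb_{ik}\le K_i$. The \emph{price} of chain $k$ and her \emph{share} of it are
\[
p_k=\sum_{j\in N}b_{jk},\qquad x_{ik}=b_{ik}/p_k .
\]
A chain with $p_k=0$ is divided arbitrarily. Thus we always have $b_i=px_i$, $\sum_ix_i=\one$ and $p\le\cK\one$.

Miner $i$'s utility is $u_i(x_i)-B_i$. Her \emph{valuation} $u_i:\R^m_{\ge0}\to\R_{\ge0}$ is continuous, concave, nondecreasing and not identically zero, with $u_i(0)=0$. It is \emph{homogeneous} if $u_i(\lambda x)=\lambda u_i(x)$ for all $\lambda\ge0$. The utility is \emph{quasi-CES} if
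\[
u_i(x)=\Big(\sum_{k\in M}(a_{ik}x_k)^{\rho_i}\Big)^{1/\rho_i},\qquad a_{ik}>0,\quad \rho_i\in[-\infty,1].
\]
Here $\rho_i=-\infty$ stands for the Leontief valuation $\min_ka_{ik}x_k$, and $\rho_i=0$ stands for a homogeneous Cobb--Douglas valuation with positive exponents. For $\rho_i\in(0,1]$ this is the market analyzed in \cite[Algorithm 1 and Appendix B]{CLPS21}. As there, revenues and unit costs are absorbed in the weights $a_{ik}$, and the size of a network is measured by the total spending on it.

Miners take prices as given. The \emph{demand} of miner $i$ at $p\ge0$ is
\[
D_i(p)=\argmax\big\{u_i(y)-\ip py:\ y\ge0,\ \ip py\le K_i\big\}.
\]
For $p>0$ this set is nonempty, compact and convex.

\begin{definition}[Market Equilibrium]
A pair $(x^*,p^*)$ is an \emph{equilibrium} if $\sum_ix_i^*=\one$ and $x_i^*\in D_i(p^*)$ for all $i$. Its \emph{spending} is given by $b_i^*=p^*x_i^*$. The equilibrium is \emph{positive} if $p^*>0$, that is, if every chain is mined.
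\end{definition}

\subsection{The Law of Demand and Homogeneous Valuations}

\begin{definition}[Law of Demand]\label{def:ld}
A miner obeys the \emph{law of demand} if, for all $p,q\ge0$, $x\in D(p)$ and $y\in D(q)$,
\[
\ip{x-y}{p-q}\le0,\qquad\text{with equality only if }x\in D(q).
\]
\end{definition}

The equality clause is known in optimization as paramonotonicity. To show that homogeneous valuations qualify, we use the Eisenberg--Gale transformation \cite{Eis61} in its version for buyers who value money (cf.\ \cite{Col17,GK20}). Put
\[
W_i(z)=\begin{cases}z,&0\le z\le K_i,\\ K_i+K_i\ln(z/K_i),&z>K_i,\end{cases}
\qquad U_i=W_i\circ u_i,\qquad S_i(p)=\sup_{y\ge0}\{U_i(y)-\ip py\}.
\]
The next lemma collects facts that are essentially standard.

\begin{lemma}\label{lem:homog}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item If $u_i$ is homogeneous, or if $u_i\le K_i$ everywhere, then $D_i(p)=\argmax_{y\ge0}\{U_i(y)-\ip py\}$ for all $p\ge0$, and miner $i$ obeys the law of demand.
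\item If all valuations are homogeneous, then an equilibrium exists.
\item A quasi-CES economy has a positive equilibrium if some exponent is nonnegative, or if no exponent equals $-\infty$.
\end{enumerate}
\end{lemma}

For homogeneous valuations, we measure the quality of prices $p$ and shares $x$ with $\sum_ix_i=\one$ by
\[
\Gap(x,p)=\sum_{i\in N}\big[S_i(p)-U_i(x_i)+\ip p{x_i}\big].
\]
This is the duality gap of the Eisenberg--Gale program $\max\{\sum_iU_i(x_i):x\ge0,\ \sum_ix_i\le\one\}$. Each summand is nonnegative, and by Lemma~\ref{lem:homog}(i) the gap vanishes exactly at equilibria.

Some homogeneous valuations, such as Cobb--Douglas, have unbounded marginal values. These can be capped. Let
\[
Q_i=\{q\ge0:\ \ip qy\ge u_i(y)\text{ for all }y\ge0\},\qquad
u_i^\Lambda(y)=\min\{\ip qy:\ q\in Q_i,\ q\le\Lambda\one\}.
\]
We call $u_i^\Lambda$ an \emph{envelope} of $u_i$ if $\Lambda>\cK\max\{1,u_i(\one)/K_i\}$.

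\begin{lemma}\label{lem:envelope}
An envelope of a homogeneous valuation is a Lipschitz homogeneous valuation. Replacing $u_i$ by an envelope does not change the set of equilibria.
\end{lemma}

\section{From Proportional to Square-Root Response}\label{sec:dynamics}

\subsection{The Two Update Rules}

Rounds are numbered $t=1,2,\dots$, and a prime denotes the value in the next round. A quasi-CES miner with $\rho\in(0,1]$ may use the rule of \cite{CLPS21}. She starts from any feasible $b^1>0$ and sets
\begin{equation}\label{eq:pr}\tag{PR}
b_k'=K\cdot\frac{(a_kx_k)^\rho}{\max\big\{\sum_l(a_lx_l)^\rho,\ KB^{\rho-1}\big\}} .
\end{equation}

The new rule is defined for every valuation. The miner keeps a vector $\kappa>0$ of slopes, with $\kappa^1$ arbitrary. In each round she performs three steps.
\begin{enumerate}[leftmargin=0.8cm]
\item \emph{Plan.} She computes the planned shares and prices
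\begin{equation}\label{eq:plan}
\hx=\argmax\Big\{u(y)-\tfrac12\sum_k\kappa_ky_k^2:\ y\ge0,\ \sum_k\kappa_ky_k^2\le K\Big\},\qquad \hp=\kappa\hx .
\end{equation}
\item \emph{Spend.} She spends $b=\hp\hx$, and observes the prices $p$ and her shares $x$.
\item \emph{Correct.} She sets
\begin{equation}\label{eq:sr}\tag{SR}
\kappa_k'=\frac{2\sqrt{K\kappa_k}+p_k-\hp_k}{2\sqrt{K/\kappa_k}+x_k-\hx_k}\qquad\text{for all }k\in M.
\end{equation}
\end{enumerate}

The program in \eqref{eq:plan} has a unique solution, and its constraint says that $\sum_kb_k\le K$. Lemma~\ref{lem:sr} shows that $\kappa'>0$ and that $\hx\in D(\hp)$. Thus the miner imagines that the price of chain $k$ rises linearly with her share, and picks the point of this supply curve that she would demand as a price taker. Along the curve her share is $\sqrt{b_k/\kappa_k}$, which gives the rule its name.

For a quasi-CES miner with $\rho\ne0$ the plan is explicit. Let $\tau=\rho/(2-\rho)$, with $\tau=-1$ for a Leontief miner. Then
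\begin{equation}\label{eq:closed}
b_k=\min\{K,H^{1/\tau}\}\cdot\frac{h_k}{H},\qquad\text{where }h_k=\Big(\frac{a_k^2}{\kappa_k}\Big)^{\tau}\text{ and }H=\sum_lh_l .
\end{equation}
Indeed, for a fixed total $B$, the value $u(\sqrt{b/\kappa})$ is largest when $b$ is proportional to $h$, and then it equals $\sqrt{BH^{1/\tau}}$. Maximizing this quantity minus $B/2$ over $B\le K$ gives \eqref{eq:closed}.

\subsection{Convergence to Equilibrium Allocations}

Our main result allows the two rules to be mixed freely.

\begin{theorem}[Convergence to a Market Equilibrium]\label{thm:main}
Suppose that the economy has a positive equilibrium, and that each miner either
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm]
\item has a quasi-CES utility with $\rho_i\in(0,1]$ and runs \eqref{eq:pr} from any feasible $b_i^1>0$, or
\item has a Lipschitz valuation, obeys the law of demand and runs \eqref{eq:sr} from any $\kappa_i^1>0$.
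\end{enumerate}
Then $(x^t,p^t)$ converges to a positive equilibrium, and $b^t$ converges to its spending.
\end{theorem}

The theorem assumes no differentiability, no strict concavity and no uniqueness of equilibrium. Miners may be inactive or exactly break even at the limit. Lemmas~\ref{lem:homog} and~\ref{lem:envelope} supply the hypotheses in the following two cases.

\begin{corollary}\label{cor:ces}
In each of the following settings, the spending converges from every positive start to the spending of an equilibrium of the original economy.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item All valuations are homogeneous and a positive equilibrium exists. Every miner runs \eqref{eq:sr}, using an envelope if her valuation is not Lipschitz.
\item The economy is quasi-CES with arbitrary exponents $\rho_i\in(-\infty,1]$. Miners with $\rho_i>0$ run \eqref{eq:pr}, miners with $\rho_i<0$ run \eqref{eq:sr} in the form \eqref{eq:closed}, and miners with $\rho_i=0$ run \eqref{eq:sr} with an envelope.
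\end{enumerate}
In (ii), Leontief miners are also allowed whenever a positive equilibrium exists, in particular whenever some exponent is nonnegative.
\end{corollary}

For the rate we fix the start. A miner \emph{opens uniformly} if she spends $b_k^0=K/m$ on every chain in a preliminary round $0$ and then sets $\kappa^1=p^0/x^0$. For any quantity $z^t$, define the weighted average
\[
\bar z=\frac{2\sqrt m\,z^0+\sum_{t=1}^Tz^t}{2\sqrt m+T}.
\]
Let $\Pi_i(p)=K_i+\sup\{u_i(y)-\ip py:y\ge0,\ \ip py\le K_i\}$ be the largest final wealth that miner $i$ can reach at prices $p$.

\begin{theorem}[Uniform Rate]\label{thm:rate}
Let $T\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item Suppose that miner $i$ has a homogeneous valuation, opens uniformly and runs \eqref{eq:sr}. Then, whatever the other miners spend,
\[
K_i+u_i(\bar x_i)-\bar B_i\ \ge\ \Big(1-\frac{4\sqrt m}{T}\Big)\,\Pi_i(\bar p).
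\]
\item If every miner is as in (i), then $\Gap(\bar x,\bar p)\le 6\sqrt m\,\cK/T$.
\end{enumerate}
\end{theorem}

Part (i) applies even when the other miners overspend in order to cause harm, the behavior called griefing in \cite{CLPS21}. They can raise the average prices. However, the SR miner's average position stays nearly optimal for those prices.

\begin{remark}
The results also apply to classical Fisher markets with homogeneous utilities, in which money has no value. Scale each valuation so that $u_i(\one)>\cK$. At any prices with $\sum_kp_k\le\cK$, a unit of value then costs less than $1$. Hence $D_i(p)$ is the classical demand, and the two notions of equilibrium agree.
\end{remark}

\subsection{Comparing the Two Rules}

\paragraph{One Objective versus One Inequality per Miner}
The analysis in \cite{CLPS21} views the whole population as descending one convex function. We instead show that each rule satisfies an inequality on its own. For every $q>0$ and $y\in D_i(q)$ there is a potential $V_i^t\ge0$ such that, whatever the others do,
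\begin{equation}\label{eq:passive}
V_i^{t+1}-V_i^t\le-\ip{x_i^t-y}{p^t-q}.
\end{equation}
For PR the potential is a Kullback--Leibler divergence. For SR it is
\[
2\sqrt{K_i}\sum_k\Big(y_k\sqrt{\kappa^t_{ik}}+q_k/\sqrt{\kappa^t_{ik}}\Big),
\]
which does not involve the valuation. If the pairs $(y,q)$ come from an equilibrium, the right-hand sides of \eqref{eq:passive} add up to zero, because the shares add up to $\one$ in every round. This is why substitutes and complements can share a market.

\paragraph{Iterates versus Averages}
Theorem~\ref{thm:main} concerns the actual iterates and gives no rate. Theorem~\ref{thm:rate} gives a rate for averages. For populations consisting only of PR miners, the proof in \cite{CLPS21} also bounds the error in its objective along the iterates by $\sum_i\rho_i^{-1}\KL(b_i^*\|b_i^1)/T$ after $T$ updates. We do not claim to improve that bound.

\section{Conclusions}\label{sec:conclusions}

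Stability of a large mining economy does not require the chains to be substitutes. If every chain is mined in some equilibrium, miners with Lipschitz valuations who obey the law of demand reach an equilibrium by square-root response. They do so even when other miners keep using proportional response. We leave three questions open: a rate for the iterates themselves, convergence of the iterates when no equilibrium is positive, and whether the envelope can be dispensed with.

\appendix

\section{Omitted Proofs from Section~\ref{sec:model}}\label{app:model}

For a homogeneous valuation, let $e(p)=\inf\{\ip py:y\ge0,\ u(y)\ge1\}$ be the cost of a unit of value. The function $e$ is concave, nondecreasing and homogeneous. It satisfies $\ip py\ge e(p)u(y)$ for all $y\ge0$, and $Q=\{q\ge0:e(q)\ge1\}$.

\begin{proof}[Proof of Lemma~\ref{lem:homog}]
Part (i). Let $u$ be homogeneous. If $e(p)=0$, both maximization problems are unbounded and both sets are empty. Otherwise their optimal values are
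\[
\max_{0\le z\le K/e(p)}(1-e(p))z\qquad\text{and}\qquad\max_{z\ge0}\{W(z)-e(p)z\}.
\]
These scalar problems have the same set $Z(p)$ of maximizers. It is $\{0\}$ if $e(p)>1$, it is $[0,K]$ if $e(p)=1$, and it is $\{K/e(p)\}$ if $e(p)<1$. Hence both problems have the solution set
\begin{equation}\label{eq:demand}
D(p)=\{y\ge0:\ \ip py=e(p)u(y),\ u(y)\in Z(p)\}.
\end{equation}
For later use, the optimal values give
\begin{equation}\label{eq:values}
\Pi(p)=\frac{K}{\min\{1,e(p)\}},\qquad S(p)=-K\ln\min\{1,e(p)\}.
\end{equation}
If instead $u\le K$ everywhere, then $U=u$ and every unaffordable bundle has negative utility. So the two problems again have the same solutions.

In either case, for $x\in D(p)$ and $y\in D(q)$,
\[
-\ip{x-y}{p-q}=\big[U(x)-\ip px-U(y)+\ip py\big]+\big[U(y)-\ip qy-U(x)+\ip qx\big].
\]
Both brackets are nonnegative, and the second vanishes only if $x\in D(q)$.

Part (ii). The functions $U_i$ are continuous, concave and nondecreasing. So the Eisenberg--Gale program has a solution $x^*$ with $\sum_ix_i^*=\one$. By Slater's condition there is a multiplier $p^*\ge0$ such that each $x_i^*$ maximizes $U_i(y)-\ip{p^*}y$ over $y\ge0$. By (i), $(x^*,p^*)$ is an equilibrium.

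Part (iii). Take the equilibrium from (ii). A miner with $\rho_i\ge0$ has unbounded utility if some chain is free, so her presence forces $p^*>0$. Suppose now that all exponents lie in $(-\infty,0)$. The program has a positive value, so $u_i(x_i^*)>0$ for some $i$. Then $x_i^*>0$, and $u_i$ is strictly increasing in every coordinate at $x_i^*$. A free chain would contradict the optimality of $x_i^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
By homogeneity, a supergradient $q$ of $u$ at a point $y>0$ lies in $Q$ and satisfies $\ip qy=u(y)$. Applying this at $y+\varepsilon\one$ and letting $\varepsilon\to0$ shows that $u(y)=\inf_{q\in Q}\ip qy$ for every $y\ge0$. A supergradient at $\one$ has entries at most $u(\one)<\Lambda$. Thus $u^\Lambda$ is a minimum of linear functions over a nonempty compact set of nonnegative vectors. It is therefore a Lipschitz homogeneous valuation, and it satisfies $u^\Lambda\ge u$ and $u^\Lambda(\one)=u(\one)$.

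Equation \eqref{eq:demand} can be restated as follows: $x\in D(p)$ if and only if the vector $q=p\cdot\max\{1,u(x)/K\}$ satisfies
\begin{equation}\label{eq:support}
\ip qy\ge u(y)\ \text{ for all }y\ge0,\qquad\text{and}\qquad\ip qx=u(x).
\end{equation}
The same criterion holds for $u^\Lambda$. In an equilibrium of either economy, $x\le\one$ and $p\le\cK\one$. So the vector $q$ satisfies $q<\Lambda\one$, whether it is formed with $u$ or with $u^\Lambda$.

Suppose that \eqref{eq:support} holds for $u$. Then $u\le u^\Lambda\le\ip q\cdot$, with equality at $x$. Hence \eqref{eq:support} holds for $u^\Lambda$, with the same $q$. Conversely, suppose that it holds for $u^\Lambda$. Then $q\in Q$, and $q$ minimizes $\ip\cdot x$ over $\{q'\in Q:q'\le\Lambda\one\}$. The cap is slack at $q$ and $Q$ is convex, so $q$ is a minimizer over all of $Q$. Hence $u(x)=\ip qx=u^\Lambda(x)$, and \eqref{eq:support} holds for $u$.
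\end{proof}

We also need the following fact, which holds for every valuation.

\begin{lemma}\label{lem:closed}
If $y^\nu\in D(q^\nu)$ and $(y^\nu,q^\nu)\to(y,q)$, then $y\in D(q)$.
\end{lemma}

\begin{proof}
Clearly $\ip qy\le K$. Let $z\ge0$ satisfy $\ip qz\le K$, and let $0<\lambda<1$. For large $\nu$, the bundle $\lambda z$ is affordable at $q^\nu$. Passing to the limit gives $u(y)-\ip qy\ge u(\lambda z)-\lambda\ip qz$. Now let $\lambda\to1$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:dynamics}: Square-Root and Proportional Response}\label{app:dynamics}

We first prove \eqref{eq:passive} for each rule, keeping track of the slack. We then use the slack to prove Theorem~\ref{thm:main}. Theorem~\ref{thm:rate} needs only the first of the two lemmas below.

\paragraph{One Round of Square-Root Response.}
For an SR miner, define
\[
f=2\sqrt{K\kappa},\qquad g=2\sqrt{K/\kappa},\qquad \tilde f=f+p-\hp,\qquad \tilde g=g+x-\hx .
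\]
Thus $\kappa=f/g$ and $\kappa'=\tilde f/\tilde g$. In every coordinate,
\begin{equation}\label{eq:ident}
f_kg_k=4K,\qquad 4K\hx_k=\hp_kg_k^2,\qquad \hp_k\hx_k=b_k=p_kx_k .
\end{equation}
Put $d=\tilde g-g'$. For $y,q\ge0$, the potential is $V(y,q)=\ip yf+\ip qg\ge0$.

\begin{lemma}\label{lem:sr}
The following hold in every round, whatever the other miners spend.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item $\hx\in D(\hp)$. If $u$ is $\Lambda$-Lipschitz, then $\hp\le\Lambda\one$.
\item $0<f'\le\tilde f$ and $0<g'\le\tilde g$. In particular, $d\ge0$.
\item For all $y,q\ge0$,
\[
V'(y,q)-V(y,q)\le-\ip{x-y}{p-q}+\ip{\hx-y}{\hp-q}-\ip qd .
\]
\item If $u$ is $\Lambda$-Lipschitz and $g_k\le G$, then
\[
(x_k-\hx_k)^2+(g_k^2+\hx_k)(p_k-\hp_k)^2\le Cd_k,
\]
where $C$ depends only on $K$, $\cK$, $\Lambda$ and $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). By Slater's condition there is $\mu\ge0$ such that $\mu(K-\ip\hp\hx)=0$ and $\hx$ maximizes $u(y)-\frac{1+\mu}2\sum_k\kappa_ky_k^2$ over $y\ge0$. Since $u$ is concave and the quadratic is differentiable, $\hx$ also maximizes $u(y)-(1+\mu)\ip\hp y$. So every $y\ge0$ with $\ip\hp y\le K$ satisfies
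\[
u(y)-\ip\hp y\le u(\hx)-(1+\mu)\ip\hp\hx+\mu K=u(\hx)-\ip\hp\hx .
\]
Thus $\hx\in D(\hp)$. If $\hx_k=0$, then $\hp_k=0$. If $\hx_k>0$ and $\hp_k>\Lambda$, then lowering $\hx_k$ would raise the utility, which is impossible.

Part (ii). Fix a chain and drop its index. Let $s=\hx/g=\hp/f$. By \eqref{eq:ident}, $s^2fg=px=b\le K$, so $s\le1/2$. Hence $\tilde f=(1-s)f+p$ and $\tilde g=(1-s)g+x$ are positive. Put
\[
E=\big(\sqrt{fx}-\sqrt{gp}\big)^2=fx+gp-2sfg .
\]
Then
\[
\tilde f\tilde g=(1-s)^2fg+(1-s)(E+2sfg)+s^2fg=fg+(1-s)E .
\]
The pair $(f',g')$ has ratio $\tilde f/\tilde g$ and product $4K$. Therefore
\begin{equation}\label{eq:gamma}
(f',g')=(\tilde f,\tilde g)/\gamma,\qquad\text{where }\gamma^2=1+\frac{(1-s)E}{4K}\ge1+\frac E{8K}\ge1 .
\end{equation}

Part (iii). By (ii), $V'-V\le\ip y{p-\hp}+\ip q{x-\hx}-\ip qd$. This equals the stated bound, because $\ip xp=\ip\hx\hp$.

Part (iv). Again drop the index $k$. We have $\tilde g\ge(g+x)/2$. The function $E\mapsto1-(1+E/(8K))^{-1/2}$ is concave, increasing and zero at $0$. So \eqref{eq:gamma} gives
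\[
d=\tilde g\,(1-1/\gamma)\ge c\,(g+x)\min\{1,E\}
\]
for some $c=c(K)>0$. From $\sqrt{px}=s\sqrt{fg}$ we obtain the identities
\[
xE=f(x-\hx)^2,\qquad pE=g(p-\hp)^2 .
\]
If $E\le1$, they give
\[
(x-\hx)^2=\frac{gxE}{4K}\le\frac{Gd}{4Kc},\qquad g^2(p-\hp)^2=gpE\le\frac{\cK d}c .
\]
If $E>1$, then $g+x\le d/c$, and so
\[
(x-\hx)^2\le(x+g)^2\le\frac{(1+G)d}c,\qquad g^2(p-\hp)^2\le\frac{G(\cK+\Lambda)^2d}c .
\]
Finally, $\hx\le\Lambda g^2/(4K)$ by \eqref{eq:ident} and (i).
\end{proof}

\paragraph{One Round of Proportional Response.}
We use the divergence
\[
\KL(\beta\|b)=\sum_k\Big(\beta_k\ln\frac{\beta_k}{b_k}-\beta_k+b_k\Big)\ge0,
\]
in which a term with $\beta_k=0$ equals $b_k$. On bounded sets it is at least a positive constant times $\|\beta-b\|^2$. A PR miner always has $b>0$, and hence $p>0$. Her potential is $V(y,q)=\KL(qy\|b)/\rho$. The next lemma is the mirror descent computation of \cite{BDX11,CLPS21}, carried out for one miner facing arbitrary prices.

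\begin{lemma}\label{lem:pr}
For every $q>0$ there is a continuous function $\Delta_q\ge0$ on $\{\beta\ge0:\sum_k\beta_k\le K\}$, with zero set $\{qz:z\in D(q)\}$, such that the following holds. In every round and for every $y\in D(q)$,
\[
V'(y,q)-V(y,q)\le-\ip{x-y}{p-q}-\KL(qy\|py)-\KL(b'\|qx)-\Delta_q(b').
\]
\end{lemma}

\begin{proof}
Write $|\beta|=\sum_k\beta_k$. With $R(0)=0$, define
\[
R(\beta)=\sum_k\beta_k\ln\frac{\beta_k}{|\beta|},\qquad
\phi(\beta)=\ip\beta{\ln(q/a)}+\frac{1-\rho}\rho R(\beta),\qquad
\Delta_q=\phi-\min_{\beta\ge0,\,|\beta|\le K}\phi(\beta).
\]
The function $\phi$ is continuous and homogeneous. On the simplex its minimum is $\ln e(q)$, and it is attained exactly at the spending proportions of the cheapest bundles of value $1$. For $\rho=1$ this holds because $e(q)=\min_kq_k/a_k$. For $\rho<1$ those proportions are $\theta^q=(e(q)a/q)^{\rho/(1-\rho)}$, and $\phi(\theta)=\ln e(q)+\frac{1-\rho}\rho\KL(\theta\|\theta^q)$ on the simplex. Minimizing $|\beta|\ln e(q)$ over $|\beta|\in[0,K]$ and comparing with \eqref{eq:demand} identifies the zero set of $\Delta_q$.

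Now let $\beta=qy$ and $\theta=b/B$. Rule \eqref{eq:pr} says that
\[
\ln(b'/b)=-(1-\rho)\ln\theta-\rho\ln(p/a)-\mu\one,
\]
where $\mu\ge0$, and $\mu>0$ only if $B'=K$. In particular, $\mu(B'-|\beta|)\ge0$. We substitute this expression in the identity
\[
\KL(\beta\|b')-\KL(\beta\|b)=\ip{b'-\beta}{\ln(b'/b)}-\KL(b'\|b).
\]
Gibbs' inequality gives $\ip\beta{\ln\theta}\le R(\beta)$. Moreover,
\[
-\ip{b'}{\ln\theta}=-R(b')+\KL(b'\|b)-\KL(B'\|B)\le-R(b')+\KL(b'\|b).
\]
Dividing by $\rho$, we obtain
\[
V'-V\le-\big(\phi(b')-\phi(\beta)\big)-\ip{b'-\beta}{\ln(p/q)}-\KL(b'\|b).
\]
The first term is $-\Delta_q(b')$. The claim now follows from the two identities
\begin{align*}
\ip{b'}{\ln(p/q)}+\KL(b'\|b)&=\KL(b'\|qx)+\ip x{p-q},\\
\ip\beta{\ln(p/q)}&=\ip y{p-q}-\KL(qy\|py).\qedhere
\end{align*}
\end{proof}

\paragraph{Convergence of the Iterates.}
Let $\NP$ and $\NS$ be the sets of miners who run the two rules. Fix a positive equilibrium $(x^*,p^*)$.

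\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the slack is summable.}
Let $(y,p^*)$ be any equilibrium with prices $p^*$. Apply Lemma~\ref{lem:sr}(iii) or Lemma~\ref{lem:pr} to each miner $i$ with the pair $(y_i,p^*)$, and add the results. The terms $\ip{x_i^t-y_i}{p^t-p^*}$ sum to zero. Every other term on the right is nonpositive. For SR miners this uses Lemma~\ref{lem:sr}(i) and the law of demand. So $\sum_iV_i^t(y_i,p^*)$ is nonnegative and nonincreasing, and each of those other terms is summable over $t$.

Take $y=x^*$. Since $p^*>0$, all $g_{ik}^t$ are bounded by some $G$, and $\sum_td_{ik}^t<\infty$. With Lemma~\ref{lem:sr}(iv) we get, for $i\in\NS$,
\begin{equation}\label{eq:limS}
x_i^t-\hx_i^t\to0,\qquad g_i^t\,(p^t-\hp_i^t)\to0,\qquad\ip{\hx_i^t-x_i^*}{\hp_i^t-p^*}\to0 .
\end{equation}
For $i\in\NP$, write $\delta_i^t=\KL(b_i^{t+1}\|p^*x_i^t)$. Then
\begin{equation}\label{eq:limP}
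\sum_t\delta_i^t<\infty,\qquad\Delta_{i,p^*}(b_i^{t+1})\to0 .
\end{equation}

\medskip\noindent
\emph{Step 2: cluster points of the shares.}
Let $y$ be a cluster point of $(x^t)$. We show that $(y,p^*)$ is an equilibrium. Clearly $\sum_iy_i=\one$.

For $i\in\NS$, pass to a further subsequence along which the bounded vectors $\hp_i^t$ converge to some $q$. By \eqref{eq:limS} and Lemma~\ref{lem:closed}, $y_i\in D_i(q)$ and $\ip{y_i-x_i^*}{q-p^*}=0$. The equality clause of the law of demand gives $y_i\in D_i(p^*)$. For $i\in\NP$, \eqref{eq:limP} shows that $b_i^{t+1}\to p^*y_i$ along the subsequence, and that $\Delta_{i,p^*}(p^*y_i)=0$. So again $y_i\in D_i(p^*)$.

Step 1 therefore applies to $y$. It gives $\KL(p^*y_i\|p^ty_i)\to0$ along the whole sequence, for each $i\in\NP$. Thus $y_{ik}>0$ forces $p_k^t\to p_k^*$. Since $y$ was an arbitrary cluster point,
\begin{equation}\label{eq:either}
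\text{for all }i\in\NP\text{ and }k\in M:\qquad p_k^t\to p_k^*\quad\text{or}\quad x_{ik}^t\to0 .
\end{equation}

\medskip\noindent
\emph{Step 3: a potential centered at a cluster point.}
The \emph{state} $\xi^t=\big((b_i^t)_{i\in\NP},(g_i^t)_{i\in\NS}\big)$ is bounded. In the variable $\zeta=\sqrt b$, the plan \eqref{eq:plan} maximizes
\[
u\big(g\zeta/(2\sqrt K)\big)-\tfrac12\|\zeta\|^2\qquad\text{over }\zeta\ge0,\ \|\zeta\|^2\le K,
\]
and $\hx=g\zeta/(2\sqrt K)$. This objective is jointly continuous, and it is strictly concave in $\zeta$ for every $g\ge0$. The feasible set is fixed and compact, so the maximizer is continuous in $g\ge0$. Hence the spending, the prices and the planned shares are continuous functions of the state, up to and including the boundary.

Choose times $t_\nu\to\infty$ along which $(\xi^t,x^t,p^t)\to(\xi^\circ,x^\circ,p^\circ)$. By continuity and \eqref{eq:limS}, the state $\xi^\circ$ has prices $p^\circ$, spending $b_i^\circ=p^\circ x_i^\circ$ and planned shares $x_i^\circ$.

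We claim that $p^\circ>0$. Given $k$, pick $i$ with $x_{ik}^\circ>0$. If $i\in\NP$, then $p_k^\circ=p_k^*$ by \eqref{eq:either}. If $i\in\NS$, then $b_{ik}^t=4K_i(\hx_{ik}^t/g_{ik}^t)^2$, so $p_k^\circ\ge4K_i(x_{ik}^\circ/G)^2>0$.

Next, \eqref{eq:either} for PR miners, and \eqref{eq:ident} with \eqref{eq:limS} for SR miners, give
\begin{equation}\label{eq:center}
p^\circ x_i^\circ=p^*x_i^\circ\quad(i\in\NP),\qquad\qquad4K_ix_i^\circ=p^\circ(g_i^\circ)^2\quad(i\in\NS).
\end{equation}
Define
\[
\Phi^t=\sum_{i\in\NP}\frac1{\rho_i}\KL(b_i^\circ\|b_i^t)+\sum_{i\in\NS}\sum_{k\in M}p_k^\circ\,\frac{(g_{ik}^t-g_{ik}^\circ)^2}{g_{ik}^t}.
\]
Then $\Phi^{t_\nu}\to0$. This includes the coordinates whose limit is zero, which contribute $b_{ik}^t/\rho_i$ or $p_k^\circ g_{ik}^t$. Also, $\Phi^t\ge c\,\|\xi^t-\xi^\circ\|^2$ for some $c>0$, because the states are bounded and $p^\circ>0$.

By \eqref{eq:center}, the summand of a PR miner in $\Phi^t$ is $V_i^t(x_i^\circ,p^*)$, and $x_i^\circ\in D_i(p^*)$ by Step 2. The summand of an SR miner is $V_i^t(x_i^\circ,p^\circ)-2\ip{p^\circ}{g_i^\circ}$. So by Lemmas~\ref{lem:sr}(iii) and~\ref{lem:pr}, the summand of miner $i$ increases in round $t$ by at most $-\ip{x_i^t-x_i^\circ}{p^t-p^\circ}+r_i^t$, where
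\[
r_i^t=\begin{cases}\ip{x_i^t}{p^*-p^\circ},&i\in\NP,\\[2pt]\ip{\hx_i^t-x_i^\circ}{\hp_i^t-p^\circ},&i\in\NS.\end{cases}
\]
In the first case we used $\ip{x_i^\circ}{p^*-p^\circ}=0$. Summing over the miners gives
\begin{equation}\label{eq:drift}
\Phi^{t+1}-\Phi^t\le\sum_{i\in N}r_i^t .
\end{equation}
We do not yet know that $p^\circ$ is an equilibrium price, so the terms $r_i^t$ may be positive.

\medskip\noindent
\emph{Step 4: the state is trapped near the cluster point.}
We show that there are $\eta>0$ and a sequence $\varepsilon(t_0)\to0$ such that, for all $t_0<T$,
\begin{equation}\label{eq:trap}
\Phi^t\le\eta\text{ for all }t_0\le t<T\qquad\Longrightarrow\qquad\Phi^T\le\Phi^{t_0}+\varepsilon(t_0).
\end{equation}
By \eqref{eq:drift}, it suffices to bound $\sum_{t=t_0}^{T-1}r_i^t$ for each miner.

First let $i\in\NS$. Call a set $J\subseteq M$ \emph{admissible} if there is a vector $q^J\ge0$ with
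\[
x_i^\circ\in D_i(q^J),\qquad q^Jx_i^\circ=p^\circ x_i^\circ,\qquad q_k^J=p_k^\circ\ \text{ for all }k\in J .
\]
Fix one such vector for each of the finitely many admissible sets. We claim that for all sufficiently small $\eta$, the set $J=\{k:|\hp_{ik}^t-p_k^t|\le\eta\}$ is admissible in every round with $\Phi^t\le\eta$.

If not, there is a sequence of values $\eta\to0$, each with an offending round. Passing to a subsequence, we may assume that all these rounds produce the same inadmissible set $J$, and that $\hp_i^t$ converges to some $q$. The states in these rounds tend to $\xi^\circ$. By continuity, $\hx_i^t\to x_i^\circ$, $p^t\to p^\circ$ and $\hp_i^t\hx_i^t=b_i^t\to p^\circ x_i^\circ$. Together with Lemma~\ref{lem:closed}, this shows that $q$ has all three properties above. So $J$ is admissible, a contradiction.

Fix such an $\eta$ and a round with $\Phi^t\le\eta$, and let $J$ be its set. The law of demand gives $\ip{\hx_i^t-x_i^\circ}{\hp_i^t-q^J}\le0$. Hence
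\[
r_i^t\le\ip{\hx_i^t-x_i^\circ}{q^J-p^\circ}=\sum_{k\notin J}\hx_{ik}^t\,(q_k^J-p_k^\circ)\le\frac{C'}{\eta^2}\sum_{k\in M}d_{ik}^t
\]
for a constant $C'$. The last step uses Lemma~\ref{lem:sr}(iv) and $|\hp_{ik}^t-p_k^t|>\eta$ for $k\notin J$. So the sum of $r_i^t$ over the window is at most the tail, from $t_0$ on, of a convergent series.

Now let $i\in\NP$. Only chains with $p_k^\circ<p_k^*$ contribute positively to $r_i^t$. It is therefore enough to bound $\sum_{t=t_0}^{T-1}x_{ik}^t$ for each such $k$. By \eqref{eq:either}, $x_{ik}^t\to0$, and so $b_{ik}^t\to0$. Choose $\lambda,\lambda'$ with $p_k^\circ/p_k^*<\lambda<\lambda'<1$. For sufficiently small $\eta$, the bound $\Phi^t\le\eta$ implies $p_k^t\le\lambda p_k^*$, and hence $b_{ik}^t\le\lambda p_k^*x_{ik}^t$.

Put $C''=1/\KL(\lambda'\|1)$. All scalars $v\ge0$ and $w>0$ satisfy
\[
v\ge\lambda'w-C''\,\KL(v\|w),
\]
because $v<\lambda'w$ implies $\KL(v\|w)\ge w\,\KL(\lambda'\|1)$. Taking $v=b_{ik}^{t+1}$ and $w=p_k^*x_{ik}^t$, we get
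\[
b_{ik}^{t+1}-b_{ik}^t\ge(\lambda'-\lambda)\,p_k^*x_{ik}^t-C''\delta_i^t
\]
in every round of the window. Summing over the window gives
\[
(\lambda'-\lambda)\,p_k^*\sum_{t=t_0}^{T-1}x_{ik}^t\le\sup_{t\ge t_0}b_{ik}^t+C''\sum_{t\ge t_0}\delta_i^t .
\]
The right-hand side does not depend on $T$ and tends to zero as $t_0\to\infty$. Choosing one $\eta$ that is small enough for all miners and chains proves \eqref{eq:trap}.

For large $\nu$ we have $\Phi^{t_\nu}+\varepsilon(t_\nu)\le\eta$. By \eqref{eq:trap} and induction on $T$, it follows that $\Phi^T\le\Phi^{t_\nu}+\varepsilon(t_\nu)$ for all $T\ge t_\nu$. Letting $\nu\to\infty$ gives $\Phi^t\to0$. Hence $\xi^t\to\xi^\circ$, $b^t\to b^\circ$ and $p^t\to p^\circ$. Since $p^\circ>0$, also $x^t\to x^\circ$.

\medskip\noindent
\emph{Step 5: the limit is an equilibrium.}
We use Minty's argument \cite{Min62}. Fix a miner $i$, prices $q>0$ and $y\in D_i(q)$. By Lemma~\ref{lem:pr}, or by Lemma~\ref{lem:sr} and the law of demand, inequality \eqref{eq:passive} holds. Hence $\sum_{t=1}^T\ip{x_i^t-y}{p^t-q}\le V_i^1(y,q)<\infty$. Dividing by $T$ and passing to the limit gives
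\begin{equation}\label{eq:minty}
\ip{x_i^\circ-y}{p^\circ-q}\le0 .
\end{equation}
Suppose that $x_i^\circ\notin D_i(p^\circ)$. That set is compact and convex, so there is a vector $w$ with $\ip{x_i^\circ-y}w<0$ for all $y\in D_i(p^\circ)$. For small $\varepsilon>0$, pick $y^\varepsilon\in D_i(p^\circ+\varepsilon w)$. By \eqref{eq:minty}, $\ip{x_i^\circ-y^\varepsilon}w\ge0$. The vectors $y^\varepsilon$ stay bounded as $\varepsilon\to0$, since $p^\circ>0$. By Lemma~\ref{lem:closed} their cluster points lie in $D_i(p^\circ)$, which contradicts the choice of $w$. So $(x^\circ,p^\circ)$ is a positive equilibrium.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ces}]
By Lemma~\ref{lem:envelope}, envelopes are Lipschitz and homogeneous, and they leave the equilibria unchanged. By Lemma~\ref{lem:homog}(i), every miner obeys the law of demand. So (i) follows from Theorem~\ref{thm:main}.

For (ii), a positive equilibrium exists by Lemma~\ref{lem:homog}(iii). A CES valuation with $-\infty<\rho<0$ is Lipschitz: for $x>0$ we have $u(x)\le a_kx_k$, and so $\partial_ku(x)=a_k\big(u(x)/(a_kx_k)\big)^{1-\rho}\le a_k$. Leontief valuations are Lipschitz too. Hence Theorem~\ref{thm:main} applies again.
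\end{proof}

\paragraph{The Rate for Averages.}
This part uses only the positivity of $f$ and $g$, the inclusion $\hx\in D(\hp)$ and Jensen's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Consider one miner. Put $\omega=2\sqrt m$ and $\alpha=T/(T+\omega)$. Since $p_k^0x_k^0=K/m$, the uniform opening gives $f^1=\omega p^0$ and $g^1=\omega x^0$. Let $\check p$, $\check x$ and $\check B$ be the plain averages of $\hp^t$, $\hx^t$ and $B^t$ over $t=1,\dots,T$. By Lemma~\ref{lem:sr}(ii),
\[
0<f^{T+1}\le\omega p^0+\sum_{t=1}^T(p^t-\hp^t),\qquad0<g^{T+1}\le\omega x^0+\sum_{t=1}^T(x^t-\hx^t).
\]
Together with $B^0=K$, this yields
\begin{equation}\label{eq:dominate}
\bar p\ge\alpha\check p,\qquad\bar x\ge\alpha\check x,\qquad\bar B=(1-\alpha)K+\alpha\check B .
\end{equation}
By \eqref{eq:values}, the functions $\Pi$ and $S$ are convex and nonincreasing. They also satisfy $\Pi(\alpha p)\le\Pi(p)/\alpha$ and $S(\alpha p)\le S(p)-K\ln\alpha$.

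Part (i). Since $\hx^t\in D(\hp^t)$ and $\ip{\hp^t}{\hx^t}=B^t$, we have $K+u(\hx^t)-B^t=\Pi(\hp^t)$. By \eqref{eq:dominate} and Jensen's inequality,
\[
K+u(\bar x)-\bar B\ge\alpha\big(K+u(\check x)-\check B\big)\ge\frac\alpha T\sum_{t=1}^T\Pi(\hp^t)\ge\alpha\,\Pi(\check p)\ge\alpha^2\,\Pi(\bar p).
\]
It remains to note that $\alpha^2\ge1-2\omega/T$.

Part (ii). By Lemma~\ref{lem:homog}(i), $U(\hx^t)-S(\hp^t)=B^t$. Jensen's inequality gives $U(\check x)-S(\check p)\ge\check B$. Since $zW'(z)\le K$, we have $U(\alpha y)\ge U(y)+K\ln\alpha$. So \eqref{eq:dominate} gives
\[
S(\bar p)-U(\bar x)+\bar B\le-2K\ln\alpha-\check B+\bar B\le2K\ln\Big(1+\frac\omega T\Big)+(1-\alpha)K\le\frac{3\omega K}T .
\]
Now sum over the miners. Since $\sum_i\bar x_i=\one$, we have $\sum_i\bar B_i=\sum_k\bar p_k=\sum_i\ip{\bar p}{\bar x_i}$. Therefore $\Gap(\bar x,\bar p)\le3\omega\cK/T=6\sqrt m\,\cK/T$.
\end{proof}

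\end{document}
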